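# Exact Approximation Thresholds for Constrained Pricing in Choice-based Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multinomial logit (MNL) pricing with resource constraints and arbitrary linear constraints on prices. Shao, Mai and Cheng solve this problem by mixed-integer programming. They observe that no binary variables are needed if there are no resource constraints and every price is at most twice its inverse price sensitivity $b_j$. We ask what polynomial time can achieve outside this case, and answer for every interval $[\sigma,\rho]\subset(0,\infty)$ containing the normalized prices $r_j/b_j$. In the static problem, one linear program loses a factor $\Gamma$ in revenue and exceeds capacities by a factor $\Lambda$, up to any accuracy. Here $\Gamma$ and $\Lambda$ are the largest ratios between $xe^{-x}$, respectively $e^{-x}$, and its concave envelope on the interval. Improving either factor is NP-hard, however much of the other is given up. In the dynamic problem with large capacities, no capacity violation is needed, and the threshold depends on how products are withdrawn. It is $\Gamma$ if they are withdrawn together, $\max\{\Gamma,\rho/\sigma\}$ if they can be withdrawn individually, and infinite if they are withdrawn only at stock-out. A fixed price vector attains both finite thresholds.

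## 1. Introduction

Sellers in revenue management rarely set prices freely. Bundle prices are capped, average prices are kept above a floor, and related products are priced in a prescribed order. These rules are linear in prices. MNL revenue, however, is concave in purchasing probabilities, and in those variables the rules are generally non-convex.

Shao et al. (2025) handle arbitrary linear rules through a sequence of mixed-integer linear programs (MILPs). Their Theorem 1 identifies a case where linear programs (LPs) suffice: there are no resource constraints, and each upper price bound satisfies $u_j\le 2b_j$. This condition is unusual, because it restricts the level of prices and leaves the form of the rules free.

This suggests a question. Are the number 2 and the absence of resources features of one formulation, or of the problem itself? In the latter case, how much must an efficient algorithm lose once the condition fails? We answer this for instances with $\sigma\le r_j/b_j\le\rho$. Our contributions are as follows.

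1. **Static Pricing by One LP:** We obtain a revenue factor $\Gamma$ and a capacity factor $\Lambda$ that depend only on $(\sigma,\rho)$. For $\sigma\le1$, $\Gamma$ is $1$ up to $\rho=2$, about $1.03$ at $\rho=3$, about $1.20$ at $\rho=4$, and asymptotically $e^{\rho-2}/\rho^2$.

2. **Matching Hardness:** Neither factor can be improved unless P = NP. This holds with equal price sensitivities, caps on bundles of at most three products, and one floor on the average price. Both hypotheses of Shao et al.'s theorem are therefore needed.

3. **Dynamic Pricing:** We determine the threshold under three rules for withdrawing products. When products are withdrawn together and $\rho\le2$, the large-capacity dynamic problem can be solved to any accuracy, although feasibility of its static approximation is NP-hard.

4. **Value of Changing Prices:** When products are withdrawn together and capacities are large, $\Gamma$ is also the exact worst-case gain of dynamic over fixed prices.

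**Paper Outline:** Section 2 reviews the literature and Section 3 states the models. Sections 4 and 5 treat static and dynamic pricing. Section 6 evaluates the thresholds, and Section 7 concludes. Proofs are in the appendix.

**Notation:** Vectors and matrices are in boldface, and $[n]=\{1,\dots,n\}$. For a probability vector $\xi$, we write $\xi(S)=\sum_{k\in S}\xi_k$.

## 2. Literature Review

MNL revenue is not concave in prices (Hanson and Martin 1996), but it is concave in purchasing probabilities (Dong et al. 2009, Keller et al. 2014). Efficient algorithms with price constraints mostly cover special forms, such as bounds (Rayfield et al. 2015) and price orders (Davis et al. 2017).

Besides Shao et al. (2025), the closest work is Pham and Mai (2026a). They solve MNL pricing under caps with nonnegative coefficients by exponential cone programming, and they also treat pairwise rules under equal sensitivities. Their Remark 2 notes that their techniques give no approximation scheme for coefficients of arbitrary sign. The base model of their nested logit extension (Pham and Mai 2026b) has the same sign restriction. We show that a single floor already rules out such a scheme, and we find the best guarantee that remains. Zhu et al. (2026) prove NP-hardness for a different model, with discrete prices and two customer segments. We know of no earlier tight approximation factor for MNL pricing under general linear rules.

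Our algorithms combine standard tools. These are envelope relaxations of separable functions (Falk and Soland 1969; see also Udell and Boyd 2016, Dey and Kocuk 2025) and the transformation of Charnes and Cooper (1962). The dynamic results also use fluid bounds (Gallego and van Ryzin 1997) and the implementation of MNL sales rates by nested offer sets (Topaloglu 2013, Gallego et al. 2015). The constant $\Lambda$ is the ratio of Specht (1960) from the reverse arithmetic–geometric mean inequality.

Our reductions follow the use of two-prover games for non-convex optimization over polytopes (Bellare and Rogaway 1995, Brieden 2002). Indexing products by sets of labels is in the spirit of the partition systems of Feige (1998). Barman et al. (2021) use such systems to obtain tight function-dependent ratios for concave coverage.

## 3. Problem Formulation

### 3.1. Static Pricing

There are $n$ products and $m$ resources, with consumption matrix $\mathbf A=(a_{ij})\in\{0,1\}^{m\times n}$ and capacities $\mathbf c>0$. Product $j$ has utility $(a_j-r_j)/b_j$ with $b_j>0$. Put $w_j=e^{a_j/b_j}$ and

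$$g_j(r_j)=w_je^{-r_j/b_j},\qquad f_j(r_j)=r_jg_j(r_j),\qquad P_j(\mathbf r)=\frac{g_j(r_j)}{1+\sum_kg_k(r_k)}.$$

The no-purchase probability is $P_0=1-\sum_jP_j$. Prices lie in a nonempty polytope $\mathcal R=\{\mathbf r:\mathbf l\le\mathbf r\le\mathbf u,\ \mathbf{Br}\le\mathbf d\}$. The static problem is

$$\textbf{[SP]}\qquad\max_{\mathbf r\in\mathcal R}\Big\{F(\mathbf r)=\sum_jr_jP_j(\mathbf r)\ :\ \mathbf{AP}(\mathbf r)\le\mathbf c\Big\}.$$

The data $\mathbf w,\mathbf b,\mathbf l,\mathbf u,\mathbf B,\mathbf d,\mathbf c$ are rational. We write OPT for the optimal value of the problem under discussion.

Fix rationals $0<\sigma<\rho$, and let $I=[\sigma,\rho]$ and $\Delta=\rho-\sigma$. **All instances in this paper satisfy**

$$\sigma b_j\le l_j\le u_j\le\rho b_j\qquad\text{for all }j.$$

We call $I$ the *elasticity window*, since the own-price elasticity of $P_j$ has magnitude $(r_j/b_j)(1-P_j)$.

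**Definition 1.** An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that, for every feasible instance of [SP], returns $\mathbf r\in\mathcal R$ with $F(\mathbf r)\ge\mathrm{OPT}/\alpha$ and $\mathbf{AP}(\mathbf r)\le\beta\mathbf c$.

A polytope has *simple rules* if it is defined by bounds on coordinates, upper bounds on sums of at most three coordinates, and one lower bound on the sum of all coordinates.

### 3.2. Dynamic Pricing

There are $T$ periods, $m\ge1$ resources and positive integer capacities, the smallest being $c_{\min}$. In each period a customer arrives with rational probability $\lambda>0$. Put $N=\lambda T$.

The seller's *action* is a price list $\mathbf r\in\mathcal R$ and a set $O$ of open products. The other products receive the null price. A customer buys $j\in O$ with probability

$$P_j(\mathbf r,O)=\frac{g_j(r_j)}{1+\sum_{k\in O}g_k(r_k)}.$$

A product is *in stock* if none of its resources is exhausted.

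The null price violates the bound $r_j\le u_j$, so a constrained model must specify when it may be used. We consider three rules.

- **(L) Line control.** The set $O$ is $[n]$ or $\emptyset$, and it must be $\emptyset$ once some product is out of stock.
- **(A) Availability control.** The set $O$ is any set of products in stock.
- **(F) Forced withdrawal.** The set $O$ consists of all products in stock.

Problem **[DP]** maximizes expected revenue over all policies. A *fixed-price policy* uses one list $\mathbf r$ throughout. The deterministic approximation **[SP\*]** of Shao et al. maximizes $NF(\mathbf r)$ over $\mathbf r\in\mathcal R$ subject to $N\mathbf{AP}(\mathbf r)\le\mathbf c$.

## 4. Constrained Static Pricing

### 4.1. Piece-wise Linear Envelopes

Let $\phi(x)=xe^{-x}$ and $\psi(x)=e^{-x}$. Both are 1-Lipschitz on $[0,\infty)$. For a positive continuous function $h$ on $I$ with least concave majorant $\bar h$, define

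$$J(h)=\max_I\frac{\bar h}{h}=\max_{x,y\in I,\ p\in[0,1]}\frac{(1-p)h(x)+ph(y)}{h((1-p)x+py)}.\tag{1}$$

Our two constants are $\Gamma=J(\phi)$ and $\Lambda=J(\psi)$.

**Proposition 1.**

(i) $\Lambda=e^{k-1}/k>1$, where $k=\Delta/(e^\Delta-1)$.

(ii) $\Gamma=1$ if and only if $\rho\le2$.

(iii) If $\sigma\le1$ and $\rho>2$, then $\Gamma=\zeta^2e^{1/\zeta-\zeta}$, where $\zeta$ is the unique root in $(0,1)$ of

$$\big((1+\zeta)^2-\zeta\rho\big)e^{-1-\zeta}=\rho e^{-\rho}.$$

In this case $\Gamma-1\sim(\rho-2)^3/24$ as $\rho\downarrow2$, and $\Gamma\sim e^{\rho-2}/\rho^2$ as $\rho\to\infty$.

We approximate the envelopes instead of the functions, which removes the need for binary variables.

**Lemma 1.** For $\epsilon\in(0,1)$, one can compute in time polynomial in $1/\epsilon$ rational piece-wise linear functions $\hat\phi,\hat\psi$ (concave) and $\check\psi$ (convex) such that, on $I$,

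$$\phi\le\hat\phi\le(1+\epsilon)\Gamma\phi,\qquad\frac{\psi}{1+\epsilon}\le\check\psi\le\psi\le\hat\psi\le(1+\epsilon)\Lambda\psi.$$

### 4.2. Solving the Relaxed Problem

Let $q$ stand for the no-purchase probability and $\mathbf s$ for $q\mathbf r$. These variables lie in the cone

$$\mathcal K=\{(\mathbf s,q):q\ge0,\ q\mathbf l\le\mathbf s\le q\mathbf u,\ \mathbf{Bs}\le q\mathbf d\}.$$

Define the following functions of $(s_j,q)$, with value $0$ at $q=0$:

$$\hat f_j=qw_jb_j\,\hat\phi\Big(\frac{s_j}{qb_j}\Big),\qquad\hat g_j=qw_j\,\hat\psi\Big(\frac{s_j}{qb_j}\Big),\qquad\check g_j=qw_j\,\check\psi\Big(\frac{s_j}{qb_j}\Big).$$

The first two are minima of linear forms, and the third is a maximum of linear forms. For $\mathbf s=q\mathbf r$, Lemma 1 gives

$$qf_j(r_j)\le\hat f_j\le(1+\epsilon)\Gamma qf_j(r_j),\qquad\frac{qg_j(r_j)}{1+\epsilon}\le\check g_j\le qg_j(r_j)\le\hat g_j\le(1+\epsilon)\Lambda qg_j(r_j).\tag{2}$$

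With auxiliary variables, the following is an LP of polynomial size:

$$\textbf{[LP-S]}\qquad\max_{(\mathbf s,q)\in\mathcal K}\Big\{\sum_j\hat f_j\ :\ q+\sum_j\check g_j\le1,\quad\sum_ja_{ij}\check g_j\le c_i\Big(q+\sum_j\hat g_j\Big)\ \ \forall i\Big\}.$$

**Theorem 1.** Solving [LP-S] and returning $\mathbf r=\mathbf s/q$ is a $\big((1+\epsilon)^2\Gamma,\ (1+\epsilon)^2\Lambda\big)$-approximation.

### 4.3. Limits of Approximation

The analysis of Theorem 1 allows every product to be priced where its envelope is least accurate. The next lemma shows that it is hard to distinguish this situation from one where all envelopes are attained.

**Lemma 2.** Fix rationals $p\in(0,1)$ and $0<\eta<p(1-p)$. Given a nonempty polytope $Z\subseteq[0,1]^n$ with simple rules and positive rational weights $\mu_j$ summing to 1, it is NP-hard to distinguish between:

- **Yes:** some $\mathbf z\in Z\cap\{0,1\}^n$ has $\sum_j\mu_jz_j=p$;
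- **No:** every $\mathbf z\in Z$ has $\sum_j\mu_j(z_j-p)^2\le\eta$.

**Theorem 2.** The following hold even with simple rules and all $b_j=1$.

(i) For $1\le\alpha<\Gamma$, it is NP-hard to approximate OPT within a factor $\alpha$, even without resource constraints.

(ii) For $1\le\beta<\Lambda$ and one resource, it is NP-hard to distinguish feasible instances from those in which no $\mathbf r\in\mathcal R$ satisfies $\mathbf{AP}(\mathbf r)\le\beta\mathbf c$.

Thus an $(\alpha,\beta)$-approximation exists if $\alpha>\Gamma$ and $\beta>\Lambda$. Unless P = NP, none exists if $\alpha<\Gamma$ or $\beta<\Lambda$.

In particular, the constant 2 of Shao et al. is the exact boundary for an approximation scheme without resources. One resource makes feasibility hard in every window. Deleting the single floor from the instances in (i) puts them in the tractable class of Pham and Mai (2026a).

## 5. Constrained Dynamic Pricing

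A seller who can suspend sales need not use prices to ration capacity. This removes the factor $\Lambda$. For rules (L) and (A), respectively, consider

$$\textbf{[LP-L]}\qquad\max_{(\mathbf s,q)\in\mathcal K}\Big\{\sum_j\hat f_j\ :\ q+\sum_j\check g_j\le1,\quad N\sum_ja_{ij}\check g_j\le c_i\ \ \forall i\Big\},$$

$$\textbf{[LP-A]}\qquad\max_{(\mathbf s,q)\in\mathcal K,\ \mathbf y\ge0}\Big\{\sum_j\min\{\hat f_j,u_jy_j\}\ :\ q+\sum_jy_j\le1,\quad N\mathbf{Ay}\le\mathbf c\Big\}.$$

Put $\Gamma_L=\Gamma$ and $\Gamma_A=\max\{\Gamma,\rho/\sigma\}$.

**Theorem 3.** Let $X\in\{L,A\}$, $\epsilon\in(0,1/5)$ and $c_{\min}\ge2\epsilon^{-2}\ln(m/\epsilon)$. Under rule $(X)$, one can compute a fixed-price policy with expected revenue at least $(1-5\epsilon)\mathrm{OPT}/\Gamma_X$, in time polynomial in the input size and $1/\epsilon$.

Both factors are best possible, and the third rule admits no constant factor.

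**Theorem 4.** It is NP-hard to approximate the optimal value of [DP] within a constant factor $\alpha\ge1$ in each of these cases:

(i) rule (L), one resource, all $b_j=1$, and $\alpha<\Gamma_L$;

(ii) rule (A), one resource, all $b_j=1$, and $\alpha<\Gamma_A$;

(iii) rule (F), two resources, two distinct values of $b_j$, and any $\alpha$.

This holds with simple rules and with $c_{\min}$ above any prescribed constant.

In these instances, the horizon, the price bounds and the revenue thresholds are constants. A polynomial-time policy with a better ratio could therefore be simulated to give NP $\subseteq$ BPP. This includes policies based on dynamic programming decomposition.

Under line control, the loss in Theorem 3 is also unavoidable for fixed prices chosen with unlimited computation.

**Theorem 5.** Let $1\le\alpha<\Gamma$. Under rule (L), there is a sequence of instances with fixed $n,m$, all $b_j=1$, and $c_{\min}\to\infty$, in which OPT exceeds $\alpha$ times the revenue of every fixed-price policy. In these instances [SP\*] is feasible, and OPT also exceeds $\alpha$ times its value.

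Hence, under (L), fixed prices are asymptotically optimal for all linear rules and all networks if and only if $\rho\le2$. Moreover, [SP\*] is an upper bound on OPT when prices are unconstrained (Gallego and van Ryzin 1997), but it need not be one under general linear rules.

## 6. Numerical Values

Table 1 evaluates the formulas of Proposition 1. The static revenue threshold rises slowly at first: at $\rho=3$, one LP still secures about 97% of the optimum. The capacity threshold grows much faster.

**Table 1.** Thresholds for $\sigma=1$, rounded to two decimals.

| $\rho$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| Static revenue and line control, $\Gamma$ | 1 | 1.03 | 1.20 | 1.64 | 2.59 | 8.74 |
| Static capacity, $\Lambda$ | 1.13 | 1.61 | 2.74 | 5.31 | 11.22 | 57.95 |
| Availability control, $\Gamma_A$ | 2 | 3 | 4 | 5 | 6 | 8.74 |

## 7. Conclusion

The condition $u_j\le2b_j$ is the point at which an exact approximability curve leaves the value 1. Under arbitrary linear price rules, the elasticity window determines the best polynomial-time guarantees, and LPs attain them to any accuracy.

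Two questions remain. Our dynamic guarantees require large capacities, and we do not know the thresholds for small ones. The instances of Theorem 2(i) have a small purchase probability, so better factors may be possible when sensitivities are equal and the market share is known to be large.

## Appendix. Proofs

### A.1. Proof of Proposition 1

(i) The envelope of the strictly convex function $\psi$ is its chord. Hence

$$\Lambda=\max_{v\in[0,1]}\big(1+v(e^\Delta-1)\big)e^{-v\Delta}>1.$$

The maximum is interior, and the only stationary point is $v=(1-k)/\Delta$. The value there is $e^{k-1}/k$.

(ii) This follows from $\phi''(x)=(x-2)e^{-x}$.

(iii) The tangent to $\phi$ at $\tau$ is $L_\tau(x)=e^{-\tau}(\tau^2-(\tau-1)x)$. We have $L_1(\rho)>\phi(\rho)>L_2(\rho)$, and $\partial_\tau L_\tau(\rho)=\phi''(\tau)(\rho-\tau)<0$ on $(1,2)$. So exactly one $\tau=1+\zeta\in(1,2)$ satisfies $L_\tau(\rho)=\phi(\rho)$. This is the stated equation.

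This tangent dominates $\phi$ on $[\tau,2]$ by concavity, and then on $[2,\rho]$ by convexity. Thus $\bar\phi$ equals $\phi$ on $[\sigma,\tau]$ and $L_\tau$ on $[\tau,\rho]$.

Write $L_\tau(x)=\zeta e^{-\tau}(x_0-x)$, where $x_0=\tau^2/\zeta$. The stationary points of $L_\tau/\phi$ solve $x(x_0-x)=x_0$, so they are $\tau$ and $\tau/\zeta$. The ratio equals 1 at both ends of $[\tau,\rho]$ and exceeds 1 at $x=2$. Its maximum is therefore at $\tau/\zeta<\rho$, where it equals $\zeta^2e^{1/\zeta-\zeta}$.

For the limits, the equation for $\tau$ can be written $\int_\tau^\rho(\rho-x)(x-2)e^{-x}dx=0$. As $\rho\downarrow2$, this forces $\tau\to2$. Without the factor $e^{-x}$, the integral equals $(\rho-\tau)^2\big((\rho-2)-2(2-\tau)\big)/6$. Hence $1-\zeta=2-\tau\sim(\rho-2)/2$. With $\theta=-\ln\zeta$, we get $\ln\Gamma=2(\sinh\theta-\theta)\sim(\rho-2)^3/24$.

As $\rho\to\infty$, the bound $1/\zeta<\rho$ gives $x_0-\rho=\rho e^{\tau-\rho}/\zeta\to0$. Since $x_0=\zeta+2+1/\zeta$, we obtain $1/\zeta=\rho-2+o(1)$, and the second limit follows. ∎

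### A.2. Proof of Lemma 1

Choose a rational $\delta=\Theta(\epsilon)$ with $4\delta\le\epsilon\min_I\min\{\phi,\psi\}$. Take a uniform grid $(x_k)$ of $I$ with mesh at most $\delta$. For $h\in\{\phi,\psi,-\psi\}$, compute rationals $y_k\in[h(x_k)+\delta,\ h(x_k)+2\delta]$. Let $H_h$ be the least concave majorant of the points $(x_k,y_k)$.

Since $h$ is 1-Lipschitz, $H_h\ge h$. Since $\bar h+2\delta$ is concave and lies above all the points, $H_h\le\bar h+2\delta$.

Take $\hat\phi=H_\phi$, $\hat\psi=H_\psi$ and $\check\psi=-H_{-\psi}$. The bounds on the first two follow from (1). As $-\psi$ is concave, $\check\psi\ge\psi-2\delta\ge(1-\epsilon/2)\psi\ge\psi/(1+\epsilon)$. ∎

### A.3. Proof of Theorem 1

Let $\mathbf r^*$ be optimal for [SP], and put $q^*=P_0(\mathbf r^*)$ and $\mathbf s^*=q^*\mathbf r^*$. At this point, (2) gives

$$q^*+\sum_j\check g_j\le1\le q^*+\sum_j\hat g_j,\qquad\sum_ja_{ij}\check g_j\le c_i,\qquad\sum_j\hat f_j\ge\mathrm{OPT}.$$

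So the value $V$ of [LP-S] satisfies $V\ge\mathrm{OPT}>0$. An optimal solution therefore has $q>0$, and $\mathbf r=\mathbf s/q\in\mathcal R$.

Let $D=1+\sum_jg_j(r_j)$. The first constraint and (2) give $qD\le1+\epsilon$. Hence

$$F(\mathbf r)=\frac{\sum_jqf_j(r_j)}{qD}\ge\frac{V}{(1+\epsilon)^2\Gamma}.$$

For each resource $i$,

$$\sum_ja_{ij}qg_j(r_j)\le(1+\epsilon)c_i\Big(q+\sum_j\hat g_j\Big)\le(1+\epsilon)^2\Lambda c_i\,qD.$$

Dividing by $qD$ gives the capacity bound. ∎

### A.4. Proof of Lemma 2

We use the hardness of Label Cover (Arora et al. 1998, Raz 1998). An instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a map $\pi_e:[Q]\to[Q]$ on each edge. A labeling $\ell:U\cup V\to[Q]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\eta>0$ there is a constant $Q$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most an $\eta$ fraction of the edges.

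**Construction.** Introduce $z_{v,S}\in[0,1]$ for each $v\in U\cup V$ and $S\subseteq[Q]$. Impose:

1. $z_{v,\emptyset}=0$;
2. $\sum_kz_{v,S_k}=1$ for each partition of $[Q]$ into at most three nonempty sets $S_k$;
3. $z_{u,\pi_e^{-1}(S)}+z_{v,[Q]\setminus S}=1$ for each edge $e=(u,v)$ and each $S\subseteq[Q]$.

Comparing partitions into two and three parts shows that the first two families say exactly that $z_{v,S}=\xi_v(S)$ for a probability vector $\xi_v$. The third says that $\xi_v$ is the image of $\xi_u$ under $\pi_e$. Define

$$\omega_v=\frac{\deg v}{2|E|},\qquad\mu_{v,S}=\omega_v\,p^{|S|}(1-p)^{Q-|S|}.$$

**Yes case.** Take point masses at a satisfying labeling. The resulting $\mathbf z$ is binary and has weighted mean $p$.

**No case.** Given a solution, label the vertices independently according to the $\xi_v$. Edge $(u,v)$ is satisfied with probability $\|\xi_v\|_2^2$, so the average of this quantity over edges is at most $\eta$. Merging probability masses cannot decrease the sum of their squares, so $\|\xi_u\|_2^2\le\|\xi_v\|_2^2$ on each edge. Therefore

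$$\sum_{v,S}\mu_{v,S}(z_{v,S}-p)^2=p(1-p)\sum_{v\in U\cup V}\omega_v\|\xi_v\|_2^2\le\eta.$$

**Simple rules.** Each equation has the form $\sum_{j\in C}z_j=\beta_C$ with $|C|\le3$. If variable $j$ occurs in $k_j\ge1$ equations, replace it by $k_j$ copies that share its weight equally. Replace each equation by the inequalities $\sum_{j\in C}z_j\le\beta_C$, one for each choice of a copy of each variable. Add the requirement that the sum of all copies is at least $\sum_C\beta_C$.

If $z_j^+$ is the largest copy of variable $j$, then

$$\sum_C\beta_C\le\sum_{\text{copies}}z\le\sum_jk_jz_j^+=\sum_C\sum_{j\in C}z_j^+\le\sum_C\beta_C.$$

So all copies of each variable agree, and all equations hold. Conversely, every solution of the equations satisfies the new system. Its size is polynomial because $Q$ is constant.

If the polytope is empty, an LP detects this, and the Label Cover instance is not satisfiable. We then output the No instance $Z=\{p\}$. ∎

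### A.5. Proof of Theorem 2

Given rationals $x<y$ in $I$, turn an instance of Lemma 2 into products with $b_j=1$ and prices

$$r_j=x+(y-x)z_j,\qquad\mathbf z\in Z.$$

We call these the *encoding products*. Their polytope has simple rules. This remains true after adding products with fixed prices, which only shift the floor.

Put $\bar x=(1-p)x+py$. For any 1-Lipschitz $h$, Lemma 2 and Cauchy–Schwarz give

$$\begin{aligned}\text{Yes:}\quad&\textstyle\sum_j\mu_jh(r_j)=(1-p)h(x)+ph(y)&&\text{for some }\mathbf r,\\ \text{No:}\quad&\textstyle\sum_j\mu_jh(r_j)\le h(\bar x)+\Delta\sqrt\eta&&\text{for all }\mathbf r.\end{aligned}\tag{3}$$

(i) By (1) and continuity, choose rationals $x<y$ and $p\in(0,1)$ such that

$$\Phi:=(1-p)\phi(x)+p\phi(y)>\alpha\phi(\bar x).\tag{4}$$

Let $w_j=\kappa\mu_j$. Every choice denominator lies in $[1,1+\kappa]$. By (3), $\mathrm{OPT}\ge\kappa\Phi/(1+\kappa)$ in the Yes case, and $\mathrm{OPT}\le\kappa(\phi(\bar x)+\Delta\sqrt\eta)$ in the No case. For small constants $\kappa,\eta$, the ratio exceeds $\alpha$.

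(ii) Choose $x,y,p$ and then $\eta$ so that

$$\Psi_1:=(1-p)e^{-x}+pe^{-y}>\beta\Psi_0,\qquad\text{where }\Psi_0:=e^{-\bar x}+\Delta\sqrt\eta.$$

Let $w_j=M\mu_j$. Add a product with $w=b=1$ and fixed price $\sigma$, and let it alone use the resource. Put

$$\pi_k=\frac{e^{-\sigma}}{1+e^{-\sigma}+M\Psi_k},\qquad k=0,1.$$

By (3), consumption equals $\pi_1$ for some price vector in the Yes case. In the No case, it is always at least $\pi_0$. For a large constant $M$, we have $\pi_0>\beta\pi_1$. Any rational capacity $c\in(\pi_1,\pi_0/\beta)$ completes the reduction. ∎

### A.6. Proof of Theorem 3

A *plan* is a distribution over actions with $N\,\mathbb E[\mathbf{AP}]\le\mathbf c$, where $P_j=0$ for closed products. Its *value* is $N\,\mathbb E\sum_jr_jP_j$. We first record the standard fluid argument.

**Lemma 3.** Under (L) or (A):

(a) The expected revenue of any policy is the value of a plan using only that policy's actions.

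(b) If $c_{\min}\ge2\epsilon^{-2}\ln(m/\epsilon)$, any plan yields a policy with the same price lists that earns at least $(1-\epsilon)^2$ times its value.

*Proof.* For (a), take the law of the action in a uniformly random period. The policy never exceeds capacity, so this law is a plan.

For (b), close everything with probability $\epsilon$ in each period, and otherwise draw an action independently from the plan. Stop once a resource is exhausted.

Without stopping, the consumption of resource $i$ is binomial with mean at most $(1-\epsilon)c_i$. By Chernoff's bound, it reaches $c_i$ with probability at most

$$e^{c_i(\epsilon+\ln(1-\epsilon))}\le e^{-c_i\epsilon^2/2}\le\epsilon/m.$$

So in each period the policy is still running with probability at least $1-\epsilon$, independently of that period's draws. ∎

**Upper bounds.** Let $V$ be the value of the relevant LP. We show that every plan has value at most $NV$, which gives $\mathrm{OPT}\le NV$.

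Under (L), let $W=P_0\,\mathbf 1\{O=[n]\}$. Under (A), let $W=P_0$. In both cases, put $q=\mathbb EW$ and $\mathbf s=\mathbb E[W\mathbf r]$. Then $(\mathbf s,q)\in\mathcal K$ and $P_j\le Wg_j(r_j)$. By (2) and Jensen's inequality,

$$\mathbb E[r_jP_j]\le\mathbb E\hat f_j(Wr_j,W)\le\hat f_j(s_j,q).$$

Under (L), we have $P_j=Wg_j(r_j)$, so Jensen's inequality also gives $\check g_j(s_j,q)\le\mathbb EP_j$. Hence $(\mathbf s,q)$ is feasible for [LP-L].

Under (A), take $y_j=\mathbb EP_j$. This gives a feasible point of [LP-A] with $\mathbb E[r_jP_j]\le u_jy_j$. The upper bound follows in both cases.

Now take an optimal LP solution. Since $V>0$, it has $q>0$. Fix $\mathbf r=\mathbf s/q$ and write $g_j=g_j(r_j)$.

**A plan for (L).** Open the line with probability $q(1+\sum_jg_j)/(1+\epsilon)$, which is at most 1 by (2). An arriving customer buys $j$ with probability $qg_j/(1+\epsilon)\le\check g_j$. So this is a plan, and its value is at least $NV/((1+\epsilon)^2\Gamma)$.

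**A plan for (A).** Let $\theta_j=\min\{1,\,y_j/(qg_j)\}$. For $\omega\in[0,1)$, offer the set $O_\omega=\{j:\theta_j>\omega\}$ with density $q(1+\sum_{j\in O_\omega}g_j)$. There are at most $n+1$ distinct sets. Their total probability is

$$q+\sum_jq\theta_jg_j\le q+\sum_jy_j\le1.$$

Close everything with the remaining probability. An arriving customer buys $j$ with probability $\min\{qg_j,y_j\}\le y_j$, so this is a plan. Since $r_j\ge u_j\sigma/\rho$,

$$r_j\min\{qg_j,y_j\}\ge\frac{\min\{\hat f_j,u_jy_j\}}{(1+\epsilon)\Gamma_A}.$$

The value of the plan is thus at least $NV/((1+\epsilon)\Gamma_A)$.

In both cases, round the $\theta_j$ and the probabilities of nonempty offers down to rationals. This preserves feasibility, and polynomial precision limits the total loss to a factor $1-\epsilon$. Lemma 3(b) then gives revenue at least $(1-\epsilon)^5NV/\Gamma_X\ge(1-5\epsilon)\mathrm{OPT}/\Gamma_X$. ∎

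### A.7. Proof of Theorem 4

Take $\lambda=1$ throughout.

**The factor $\Gamma$ under (L) and (A).** Use the instance of Theorem 2(i), and add one resource of capacity $T$. The Yes bound is attainable in every period. The No bound holds for every open set, since revenue per period is at most $\sum_jf_j(r_j)$. This proves (i), and it proves (ii) for $\alpha<\Gamma$.

**The factor $\rho/\sigma$ under (A).** Use encoding products with $x=\sigma$, $y=\rho$ and $w_j=\mu_j$. All of them use one resource, of any prescribed capacity $c$.

In the Yes case, open only the products priced at $\rho$. Each period then has sale probability $pe^{-\rho}/(1+pe^{-\rho})$ until stock-out. Expected revenue tends to $\rho c$ as $T\to\infty$, at a rate independent of $\eta$ and of the instance.

In the No case, the products with $z_j>2p$ have total weight at most $\eta/p^2$, for every price list. So in each period one of them is bought with probability at most $\eta/p^2$. All other sales, at most $c$ in number, have price at most $\sigma+2p\Delta$. Hence

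$$\mathrm{OPT}\le c(\sigma+2p\Delta)+T\rho\eta/p^2.$$

Choose $p$ small, then $T$ large, and then $\eta$ small. The ratio approaches $\rho/\sigma$, which proves (ii).

**Rule (F).** Use encoding products with $x=\sigma$, $y=\rho$, $p=1/2$ and $w_j=M\mu_j$. Each of them uses both resources. Add:

- two products with $b=1$, $w=M$ and fixed price $\sigma$, one using only resource 1 and the other only resource 2;
- a premium product with $b=M$, $w=1$ and fixed price $\sigma M$, using no resource.

The premium product sells at a substantial rate only after both resources are exhausted.

Let $G=\sum_j\mu_je^{-\Delta z_j}$ and $\delta_M=(1+e^\sigma)/M$. While both resources remain, each is consumed with probability $(G+1)/(G+2+\delta_M)$ per period. If only one remains, it is consumed with probability $1/(1+\delta_M)$.

In the Yes case, some list has $G=G_1:=(1+e^{-\Delta})/2$. In the No case, every list has $G\le G_0:=e^{-\Delta/2}+\Delta\sqrt\eta$. Fix $\eta$ so that $G_0<G_1$, and fix rationals with

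$$\frac{G_0+1}{G_0+2}<\gamma<\gamma'<\frac{G_1+1}{G_1+2}.$$

Give both resources capacity $\gamma T$, with $T$ chosen to make this an integer. Fix $\tau\in(\gamma/\gamma',1)$.

In the Yes case, post the list with $G=G_1$ throughout. For large $M$, each resource is consumed with conditional probability at least $\gamma'$ until it is exhausted. By comparison with a binomial variable, both are exhausted by period $\tau T$ with probability tending to 1 as $T\to\infty$. Each later period earns $\sigma M/(1+e^\sigma)$ in expectation. Thus $\mathrm{OPT}\ge CMT$ for large $T$, where $C>0$ does not depend on $M$.

In the No case, each resource is consumed with conditional probability at most $(G_0+1)/(G_0+2)<\gamma$ until the first stock-out. So a stock-out occurs with probability $o(1)$ as $T\to\infty$, uniformly over policies and instances. Before a stock-out, the premium product sells with probability at most $1/(2M)$, and a period earns at most $2\rho$ in expectation. Thus

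$$\mathrm{OPT}\le2\rho T+o(1)\,\rho MT.$$

Choose a large $M>3\rho\alpha/C$, and then $T$ large enough that this bound is at most $3\rho T$. This proves (iii). ∎

### A.8. Proof of Theorem 5

Choose $x,y,p$ as in (4), and let $D=y-x$. A tangent to $\phi$ at a point of $(0,1]$ dominates $\phi$ on $[0,\infty)$. Hence $\Phi>\phi(\bar x)$ forces $\bar x>1$. It follows that

$$\phi(r)\le\phi(\bar x)\,e^{\max\{\bar x-r,\,0\}}\qquad(r\ge0).\tag{5}$$

**Construction.** Take one product for each $S\subseteq[Q]$, with $b_S=1$ and $w_S=\kappa\mu_S$, where $\mu_S=p^{|S|}(1-p)^{Q-|S|}$. The price polytope consists of the lists

$$r_S=x+D\,\xi(S),\qquad\xi\text{ a probability vector on }[Q].$$

Let $\lambda=1$. Each product has its own resource, with capacity

$$c_S=\lceil T\kappa\mu_S\bar g_S\rceil,\qquad\bar g_S=\frac{|S|}{Q}e^{-y}+\Big(1-\frac{|S|}{Q}\Big)e^{-x}.$$

Take $T$ large enough that $c_S\le(1+\kappa)T\kappa\mu_S\bar g_S$ for every $S$. By convexity of $\psi$, the uniform $\xi$ is feasible for [SP\*].

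**Changing prices.** Choose $\xi$ uniformly among the $Q$ point masses and open the line. Then $\mathbb EP_S\le\kappa\mu_S\bar g_S$, so this is a plan. Its value is at least $T\kappa\Phi/(1+\kappa)$. By Lemma 3(b), as $T\to\infty$,

$$\mathrm{OPT}\ge(1-o(1))\,\frac{T\kappa\Phi}{1+\kappa}.\tag{6}$$

**Fixed prices.** By Lemma 3(a), a policy with fixed list $\mathbf r$ earns $T\theta F(\mathbf r)$ for some $\theta\in[0,1]$ satisfying $T\theta P_S(\mathbf r)\le c_S$ for all $S$. Feasible points of [SP\*] correspond to $\theta=1$.

Let $H=\{k:\xi_k>Q^{-1/2}\}$ and $h=\xi(H)$, so that $|H|\le\sqrt Q$. The product $S=[Q]\setminus H$ has price $y-Dh$, and $\bar g_S\le e^{-y}(1+e^DQ^{-1/2})$. Since $P_S\ge\kappa\mu_Se^{-r_S}/(1+\kappa)$, its capacity constraint gives

$$\theta\le(1+\kappa)^2(1+e^DQ^{-1/2})\,e^{-Dh}.\tag{7}$$

Now draw $S$ from $\mu$, and let $Y=\xi(S\setminus H)-p(1-h)$. Then $|Y|\le1$, $\mathbb EY=0$, and

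$$\mathbb EY^2\le\sum_{k\notin H}\xi_k^2\le Q^{-1/2}.$$

Also $\bar x-r_S\le D(h+|Y|)$. Using (5) and $e^{D|Y|}\le1+e^D|Y|$, we obtain

$$F(\mathbf r)\le\kappa\,\mathbb E\phi(r_S)\le\kappa\,\phi(\bar x)\,e^{Dh}(1+e^DQ^{-1/4}).\tag{8}$$

The factors involving $h$ cancel when (7) and (8) are multiplied. For every fixed list,

$$T\theta F(\mathbf r)\le T\kappa\,\phi(\bar x)\,(1+\kappa)^2(1+e^DQ^{-1/4})^2.$$

Fix $\kappa$ small and $Q$ large. By (4) and (6), OPT exceeds $\alpha$ times this bound for all sufficiently large $T$. ∎
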